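# The Limits of Clustering from the Typed-Graphlet Adjacency Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Carranza, Rossi, Rao and Koh cluster a heterogeneous graph by weighting each edge with the number of instances of a typed graphlet $H$ that contain it, and then partitioning the weighted graph. If $H$ has $m$ edges, their cluster has typed-graphlet conductance at most $\sqrt{4m\,\mathrm{OPT}}$. We study how far this can be improved by any algorithm that sees only the weighted graph.

For every non-complete $H$, the best approximation ratio with unlimited time is exactly the maximum cut of $H$ divided by its minimum cut $\kappa$. In polynomial time, a randomized algorithm attains $14\sqrt{\mathrm{OPT}/\kappa}$ in expectation, whatever the size of $H$.

Assuming the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we prove two further lower bounds in this model. The randomized guarantee is optimal up to an absolute constant for every non-complete $H$. For paths with $m\ge2$ edges, no deterministic polynomial-time algorithm improves the original guarantee by more than an absolute constant. The lower bounds use one edge type absent from $H$, which is not needed for paths with at least six nodes.

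## 1 Introduction

Higher-order clustering looks for groups of nodes that keep small subgraphs, called graphlets, intact [3, 17]. In heterogeneous networks these subgraphs also carry node and edge types. A network may contain far more graphlet instances than edges. It is therefore attractive to summarize the instances by edge weights and pass the result to a graph partitioner.

Carranza et al. [6] developed such a framework. Given a graph $G$ and a typed graphlet $H$ with $m$ edges, they form a weighted graph $G^H$ by counting the instances through each edge. They show that the conductance of $G^H$ is within a factor $m$ of the minimum typed-graphlet conductance $\mathrm{OPT}$, and that a spectral sweep attains $\sqrt{4m\,\mathrm{OPT}}$. They conclude that the number of edges is the relevant measure of a graphlet. However, the dependence on $m$ could come from the analysis, from the spectral method, or from information lost in forming $G^H$.

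In this work, we separate these causes by studying *matrix algorithms*, which receive $G^H$ and may process it in any way. Let $\kappa$ and $M$ be the minimum and maximum cut sizes of $H$, and let $R$ be its largest effective resistance. Let $\ell$ be the integer analogue of $R$ defined in Section 2.3. Table 1 gives our results.

**Table 1.** Conductance attainable by matrix algorithms. Lower bounds require a non-complete $H$ and allow one extra edge type. Those marked † assume the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Hidden constants are absolute.

| Resources | Upper bound | Lower bound |
|---|---|---|
| Unlimited time | $(M/\kappa)\,\mathrm{OPT}$ | $(M/\kappa-o(1))\,\mathrm{OPT}$ |
| Randomized polynomial time | $14\sqrt{\mathrm{OPT}/\kappa}$ in expectation | $\Omega(\sqrt{\mathrm{OPT}/\kappa})$ † |
| Deterministic polynomial time | $O(\sqrt{R\,\mathrm{OPT}})$ | $\Omega(\sqrt{\ell\,\mathrm{OPT}})$ † |

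For a tree, $\kappa=1$ and both $\ell$ and $R$ equal the diameter. Under the stated assumptions, the bound of [6] is thus optimal for paths among deterministic polynomial-time matrix algorithms, up to a constant. Yet random choices remove the factor $\sqrt m$ entirely. This is consistent with $\mathrm{P}=\mathrm{BPP}$, because a matrix algorithm cannot evaluate the cuts that it considers.

The lower bounds come from one construction. It produces a single weighted graph that equals $G^H$ for many different graphs $G$. We then choose $G$ so that the edges of a hidden cut fall into few instances, while the edges of the algorithm's cut fall into many.

Section 2 defines the model and the algorithms, and Section 3 contains the proofs. Section 4 evaluates the bounds on common graphlets. Section 5 covers earlier work, and Section 6 concludes.

## 2 Framework

### 2.1 Typed Graphlets and Conductance

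We use the definitions of [6] for simple undirected graphs whose nodes and edges have types. The typed graphlet $H$ is a fixed connected graph of this kind, with $k$ nodes and $m\ge1$ edges.

**Definition 1 (Instance).** An instance of $H$ in $G$ is an induced subgraph that is isomorphic to $H$ as an untyped graph and has the same sets of node types and edge types as $H$.

Types need not occupy the same positions as in $H$. All our proofs remain valid if sets of types are replaced by multisets.

**Definition 2 (Typed-Graphlet Adjacency Matrix).** The entry $W_{uv}$ is the number of instances having $uv$ as an edge. The weighted graph $G^H$ consists of the edges with $W_{uv}>0$ and their endpoints, together with their types.

Write $\deg(v)=\sum_uW_{uv}$ and $\operatorname{vol}(S)=\sum_{v\in S}\deg(v)$. A cut is a nonempty proper subset of $V(G^H)$.

**Definition 3 (Typed-Graphlet Conductance).** Let $\operatorname{cut}^H(S)$ count the instances that meet both $S$ and $\bar S$. Then
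$$\phi^H(S)=\frac{\operatorname{cut}^H(S)}{\min(\operatorname{vol}S,\operatorname{vol}\bar S)},\qquad \mathrm{OPT}=\min_S\phi^H(S).$$

We write $\phi(G^H)$ for the ordinary conductance of the weighted graph.

### 2.2 Matrix Algorithms

**Definition 4 (Matrix Algorithm).** A matrix algorithm for $H$ receives $G^H$ and returns one cut. Its guarantee must hold for every graph $G$ containing an instance of $H$.

Algorithm 1 of [6] is a deterministic matrix algorithm, since it scores its sweep sets by their conductance in $G^H$. We read its guarantee with the usual conventions: $G^H$ is connected, and the eigenvector is rescaled by $\deg^{-1/2}$ before sorting.

### 2.3 Graphlet Parameters

Let $\kappa$ and $M$ be the least and greatest numbers of edges crossing a cut of $H$. Then $m/2\le M\le m$. For a function $g$, let $\operatorname{osc}_F(g)$ be its maximum minus its minimum on $V(F)$.

**Definition 5 (Resistance Parameters).** For nonconstant $g:V(H)\to\mathbb R$, consider
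$$\frac{\operatorname{osc}_H(g)^2}{\sum_{uv\in E(H)}(g(u)-g(v))^2}.$$
Its maximum over all such $g$ is $R$. Its maximum over integer-valued $g$ that change by at most one along each edge is $\ell$.

By Dirichlet's principle, $R$ is the largest effective resistance between two nodes of $H$. The maximum over $\{0,1\}$-valued functions is $1/\kappa$, so $1/\kappa\le\ell\le R$.

### 2.4 Algorithms

If $G^H$ is disconnected, a component is an optimal cut. We therefore describe the algorithms for connected $G^H$, and in exact arithmetic. The *balanced cut* is obtained by collecting nodes in any order until they have at least a quarter of the total volume. Put $\mathcal E(f)=\sum_{\{u,v\}}W_{uv}(f(u)-f(v))^2$.

**Algorithm 1 (Randomized).**

1. Minimize $\sum_{\{u,v\}}W_{uv}\|x_u-x_v\|^2$ over vectors with $\sum_v\deg(v)x_v=0$ and $\sum_v\deg(v)\|x_v\|^2=1$ whose squared distances satisfy the triangle inequality. Call the optimum $\sigma$.
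2. Put $z=16\sigma/\kappa$. If $z>1/m$, return the balanced cut.
3. Draw $\gamma$ with density $Q(\gamma)=\sum_v\deg(v)\langle\gamma,x_v\rangle^2$ relative to the standard Gaussian measure.
4. Let $f(v)$ be $\langle\gamma,x_v\rangle$ minus a degree-weighted median of these values. Put $S_t=\{v:f(v)|f(v)|>t\}$.
5. Return $S_t$, where $t$ has density proportional to $\min(\operatorname{vol}S_t,\operatorname{vol}\bar S_t)$.

Step 1 is the semidefinite program of Arora, Rao and Vazirani [2]. For Step 3, pick $v$ with probability $\deg(v)\|x_v\|^2$. Give the coordinate along $x_v$ density proportional to $s^2e^{-s^2/2}$, and make the other coordinates standard Gaussians.

**Algorithm 2 (Deterministic).**

1. Compute the second eigenvalue $\lambda$ of the normalized Laplacian of $G^H$. If $Rm\lambda>1$, return the balanced cut.
2. Let $f$ be a corresponding eigenvector rescaled by $\deg^{-1/2}$. Choose its sign so that $\{f>0\}$ has at most half the volume.
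3. For $a\in\{4^j:j\in\mathbb Z\}$, put $V(a)=\operatorname{vol}\{f>a\}$ and $y_a=\min(\max(f/a-1,0),3)$. Find $a$ with $V(4a)>0$ and $V(a)+\mathcal E(y_a)/\lambda\le272\,V(4a)$. Put $y=y_a$.
4. Define a measure $\nu$ on $\mathbb R$. Each edge $uv$ with $\max(y(u),y(v))>0$ places mass $W_{uv}\big(1+(y(u)-y(v))^2/\lambda\big)$ at that maximum. Let $\|\nu\|$ be the total mass.
5. Find $t\in[1,2]$ with $\nu([t-s,t+s])\le8\|\nu\|s$ for all $s>0$. Return $\{y>t\}$.

### 2.5 Discussion

Our lower bounds concern the summary $G^H$. They do not apply to algorithms that have the list of instances. Complete graphlets are excluded for the same reason: the instances of an untyped $k$-clique are exactly the $k$-cliques of $G^H$.

The Small-Set Expansion Hypothesis [15] states that for every $\eta>0$ there is a $\delta>0$ making the following problem NP-hard. Given a graph, decide whether some set with a $\delta$ fraction of the volume has expansion at most $\eta$, or every such set has expansion at least $1-\eta$. We write **(SSE)** for this hypothesis together with $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

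## 3 Theoretical Analysis

Lemmas 1 and 2 lead to the guarantees for the two algorithms in Theorems 1 and 2. Lemmas 3 and 4 construct many graphs with a common matrix, which gives the exact ratio in Theorem 3. Lemma 5 puts a known hardness result into the form needed for Theorems 4 and 5. Two corollaries then treat trees and homogeneous graphs.

### 3.1 Upper Bounds

**Lemma 1.** *The weight of the edges of $G^H$ leaving $S$ lies between $\kappa\operatorname{cut}^H(S)$ and $M\operatorname{cut}^H(S)$. Moreover, $\sigma,\lambda\le2m\,\mathrm{OPT}$, and the balanced cut has $\phi^H\le2/m$.*

*Proof.* Each cut instance has between $\kappa$ and $M$ crossing edges. This proves the first claim and gives $\phi(G^H)\le m\,\mathrm{OPT}$. The centered and normalized indicator of a best cut of $G^H$ shows that $\sigma,\lambda\le2\phi(G^H)$.

If there are $N$ instances, the total volume is $2mN$ and every degree is at most $mN$. Both sides of the balanced cut therefore have volume at least $mN/2$, and at most $N$ instances are cut. ∎

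**Lemma 2.** *Suppose that $\rho(u,v)=\|x_u-x_v\|^2$ satisfies the triangle inequality. Let $\gamma$ be a standard Gaussian vector and $f(v)=\langle\gamma,x_v\rangle$. For every instance $F$,*
$$\mathbb E\operatorname{osc}_F(f)^2\le\frac{16}{\kappa}\sum_{uv\in E(F)}\rho(u,v).$$

*Proof.* Let $c(t)$ be the number of components of $F$ after deleting its edges of $\rho$-length greater than $t$. A minimum spanning tree has length $\int_0^\infty(c(t)-1)\,dt$. When $c(t)\ge2$, at least $\kappa c(t)/2$ edges have been deleted. The tree therefore has length at most $\frac2\kappa\sum_{E(F)}\rho$.

List the nodes $v_1,\dots,v_k$ in depth-first order, and put $t_i=\sum_{j<i}\rho(v_j,v_{j+1})$. The triangle inequality gives
$$\Lambda:=t_k\le\frac4\kappa\sum_{E(F)}\rho,\qquad \mathbb E(f(v_i)-f(v_j))^2\le|t_i-t_j|.$$

We use two standard facts [4]. By the Sudakov–Fernique inequality, enlarging all mean squared increments of a centered Gaussian process cannot decrease its expected maximum. Comparison with Brownian motion on $[0,\Lambda]$ thus gives $\mathbb E\operatorname{osc}_F(f)\le2\sqrt{2\Lambda/\pi}$. By the Gaussian Poincaré inequality, a $\sqrt\Lambda$-Lipschitz function of $\gamma$ has variance at most $\Lambda$. The oscillation is such a function, so its second moment is at most $(8/\pi+1)\Lambda\le4\Lambda$. ∎

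**Theorem 1.** *For every $H$, Algorithm 1 runs in polynomial time and returns $S$ with $\mathbb E\,\phi^H(S)\le14\sqrt{\mathrm{OPT}/\kappa}$.*

*Proof.* Suppose that $z\le1/m$, and condition on $\gamma$. Put $Q'=\sum_v\deg(v)f(v)^2$. Since the vectors are centered, $Q'\ge Q(\gamma)$. Since $0$ is a median of $f$, the normalizing constant in Step 5 is $Q'$. Hence
$$\mathbb E[\phi^H(S)\mid\gamma]=\frac1{Q'}\int\operatorname{cut}^H(S_t)\,dt=\frac1{Q'}\sum_F\operatorname{osc}_F(f|f|).$$

Let $o_F=\operatorname{osc}_F(f)$ and $a_F=\min_{V(F)}|f|$. Whether or not $f$ changes sign on $F$, we have $\operatorname{osc}_F(f|f|)\le o_F^2+2a_Fo_F$. We also have $2m\sum_Fa_F^2\le Q'$. By Cauchy–Schwarz,
$$\mathbb E[\phi^H(S)\mid\gamma]\le Z+\sqrt{2Z/m},\qquad Z=\sum_Fo_F^2/Q(\gamma).$$

The density in Step 3 cancels the denominator of $Z$, so Lemma 2 gives $\mathbb EZ\le z$. Thus $\mathbb E\,\phi^H(S)\le z+\sqrt{2z/m}\le(1+\sqrt2)\sqrt{z/m}$.

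If $z>1/m$, the balanced cut satisfies the same final bound by Lemma 1. In both cases $z/m\le32\,\mathrm{OPT}/\kappa$, and $(1+\sqrt2)\sqrt{32}<14$. ∎

**Theorem 2.** *For every $H$, Algorithm 2 runs in polynomial time and returns $S$ with $\phi^H(S)\le C\sqrt{R\,\mathrm{OPT}}$, where $C$ is absolute.*

*Proof.* We first check that $a$ and $t$ exist. The positive part of $f$ satisfies the standard inequality $\mathcal E(f^+)\le\lambda\sum_v\deg(v)f^+(v)^2$ [8].

Put $\Sigma=\sum_aa^2V(a)$. Then $\sum_v\deg(v)f^+(v)^2\le16\Sigma$. Along any edge, the increments of the functions $ay_a$ have the same sign and sum to the increment of $f^+$. Therefore $\sum_aa^2\mathcal E(y_a)\le\mathcal E(f^+)$, and
$$\sum_aa^2\big(V(a)+\mathcal E(y_a)/\lambda\big)\le17\Sigma=272\sum_aa^2V(4a).$$
So a suitable $a$ exists, and $\|\nu\|\le272\,V(4a)$. It can be found by direct search, since the pair $(V(a),y_a)$ takes $O(|V(G^H)|)$ values.

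A value of $t$ that fails Step 5 is the center of an interval $I$ with $|I|<\nu(I)/(4\|\nu\|)$. By the Vitali covering lemma, these values have Lebesgue measure at most $3/4$. They form a union of explicit intervals, one for each pair of atoms of $\nu$, possibly equal. A suitable $t$ can thus be found in polynomial time.

Put $\omega=\sqrt{Rm\lambda}\le1$. The measure $\nu$ is a sum of contributions from the instances. A cut instance with $\operatorname{osc}_F(y)=o$ contributes only inside $[t-o,t+o]$. It contributes at least $o^2/(R\lambda)$, by the definition of $R$. If $o<1$, then $y$ is positive on it and it also contributes at least $m$.

Hence at most $8\|\nu\|\omega/m$ cut instances have $o<\omega$. For $i\ge0$, at most $8\|\nu\|2^{i+1}\omega/(4^im)$ have $2^i\omega\le o<2^{i+1}\omega$. Summing gives $\operatorname{cut}^H(S)\le40\|\nu\|\omega/m$.

The set $S$ has volume at least $V(4a)$ and at most half the total. So $\phi^H(S)=O(\omega/m)$. If $\omega>1$, the balanced cut satisfies this bound too. Finally, $\omega/m\le\sqrt{2R\,\mathrm{OPT}}$ by Lemma 1. ∎

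### 3.2 Many Graphs with One Matrix

For the rest of Section 3, $H$ is not complete, so $k\ge3$. We want a graph whose edges can be partitioned into copies of $H$ in many ways. Each partition must be realizable as the exact set of instances of some $G$.

A *complex* is a loopless multigraph without isolated nodes, together with a set of subgraphs called *blocks*. Each block is isomorphic to $H$ as an untyped graph. Edges and blocks are *cells*. A *gap* of a block is a pair of its nodes that are not adjacent in that block. A complex is *clean* if:

- **(C1)** Its graph is simple, and a gap of a block lies in no other cell.
- **(C2)** If $\{x,y\}$ is a gap of $F$, and $z$ shares a cell with $x$ and a cell with $y$, then $z\in V(F)$.

An *$L$-fold lift* of a complex is a complex with a projection onto it. The projection sends nodes to nodes, edges to edges, and blocks isomorphically to blocks. It must satisfy two conditions:

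- **(L1)** Every cell has $L$ preimages. The preimages of a block $F$ partition the edges lying over $E(F)$.
- **(L2)** For each node $\tilde x$ over $x$ there is an integer $r(\tilde x)\ge1$ such that every cell containing $x$ has exactly $r(\tilde x)$ preimages containing $\tilde x$.

The numbers $r(\tilde x)$ over a given node sum to $L$. A lift of a lift is a lift, with $L$ and $r$ multiplying.

**Lemma 3.** *If every node of a complex lies in a bounded number of cells, then a clean lift can be computed in polynomial time.*

*Proof.* We describe one lifting operation and apply it twice.

Form an auxiliary graph $A$ whose vertices are the nodes and cells. Join each edge to its two endpoints and to every block containing it, and call these connections *links*. Let $A_x$ be the subgraph induced by $x$ and the cells containing $x$. It is connected. For $x\ne y$, the graph $A_x\cap A_y$ is a forest. Its components are stars centered at the edges joining $x$ and $y$, and isolated blocks having $\{x,y\}$ as a gap.

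Label the links by basis vectors of $\mathbb Z_2^j$. Require distinct labels within $A_x\cup A_y\cup A_z$ whenever $y$ and $z$ each share a cell with $x$. Greedy labeling achieves this with bounded $j$. Let $\tilde A$ have vertices $(c,\zeta)$ for $\zeta\in\mathbb Z_2^j$. For each link $cc'$, join $(c,\zeta)$ to $(c',\zeta+\operatorname{label}(cc'))$.

The new nodes over $x$ are the components of the preimage of $A_x$. A new edge $(e,\zeta)$ joins the two components that contain it. A new block $(F,\zeta)$ consists of the new edges adjacent to it in $\tilde A$. This gives (L1). Each component is a covering graph of the connected graph $A_x$, which gives (L2). Every new node lies in a bounded number of cells.

The *trace* of a walk in $A$ is the set of links that it uses an odd number of times. Within any of the unions above, the label sum of a walk determines its trace. If the trace lies in a forest, it is the path between the ends of the walk in that forest.

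*The lift satisfies (C1).* Suppose that cells $(c,\zeta)$ and $(c',\zeta')$ share two nodes, lying over $x$ and $y$. There are walks from $c$ to $c'$ in $A_x$ and in $A_y$, both with label sum $\zeta+\zeta'$. Their common trace is the path from $c$ to $c'$ in $A_x\cap A_y$. If $c$ and $c'$ are both edges, or if $\{x,y\}$ is a gap of $c$, this path is trivial. Then $c=c'$ and $\zeta=\zeta'$.

*If the original complex satisfies (C1), the lift satisfies (C2).* Let $\{\tilde x,\tilde y\}$ be a gap of $\tilde F$. Suppose that a third node $\tilde z$ shares a cell $\tilde c$ with $\tilde x$ and a cell $\tilde c'$ with $\tilde y$. The projections $x,y,z$ are distinct.

Walk from $\tilde F$ to $\tilde c$ within the component $\tilde x$, then to $\tilde c'$ within $\tilde z$, and back to $\tilde F$ within $\tilde y$. The three projected walks have traces $\alpha_x,\alpha_z,\alpha_y$. The total label sum is zero, so $\alpha_z=\alpha_x\triangle\alpha_y$.

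By (C1), $A_x\cap A_y$ has no links. Thus $\alpha_x\subseteq\alpha_z$, and $\alpha_x$ is the path from $F$ to $c$ in $A_x\cap A_z$. Its lift from $\tilde F$ ends at $\tilde c$ and stays over $A_z$. Therefore $\tilde z$ is a node of $\tilde F$. ∎

We can now work with a much simpler object than a heterogeneous graph.

**Definition 6 (Filling and Linkage).** Let $B$ be a multigraph on a set $X$ of *points*, with loops allowed and counted twice in degrees. A *filling* of $B$ is a multiset of maps $a:V(H)\to X$ such that the pairs $a(u)a(v)$, over all maps and all $uv\in E(H)$, are exactly the edges of $B$, with multiplicity.

Given $T\subseteq X$ and an integer $q\ge1$, a *$T$-linkage* is a sub-multiset of the filling with the following choices. For each of its maps, one image point in $T$ and one outside $T$ are chosen. No point may be chosen more than $q$ times.

Write $\|T\|=\min(|T|,|X\setminus T|)$.

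**Lemma 4.** *Fix positive integers $\Delta$ and $q$, and put $\theta=\Delta+4mq$. From a $\Delta$-regular multigraph $B$ one can compute, in polynomial time, a typed graph $\Omega$ with $X\subseteq V(\Omega)$. For every filling of $B$ there is a graph $G$ such that $G^H=\Omega$, with unit weights, and the following hold.*

*(a) If $\|T\|>0$ and $T$ splits the images of at most $p$ maps, then $\theta\,\mathrm{OPT}\le p/\|T\|$.*

*(b) Let $S$ be a cut, $T=S\cap X$ and $\psi=\theta\phi^H(S)$. If $\psi<q$, then $\|T\|>0$ and every $T$-linkage has size at most $\psi\|T\|/(1-\psi/q)$.*

*Proof.* **Assigning types.** Build a multigraph on $X\times V(H)$, where $(x,i)$ has the type of $i$. Orient the edges of $B$. For each edge from $x$ to $y$, each ordered pair $i\ne j$ and each $e\in E(H)$, add $(k-2)!(m-1)!$ parallel edges between $(x,i)$ and $(y,j)$. Give them the type of $e$ and the index $(i,j,e)$. Declare every subgraph isomorphic to the untyped $H$ to be a block.

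Given a filling, match the pairs $(a,uv)$ to the edges of $B$. For each map $a$ and each pair of permutations $\pi$ of $V(H)$ and $\tau$ of $E(H)$, take a block on the nodes $(a(u),\pi u)$. For $uv$, ordered to agree with its matched edge, use a parallel edge of index $(\pi u,\pi v,\tau(uv))$ over that edge. Each index is requested $(k-2)!(m-1)!$ times. These blocks can therefore be chosen to partition the edges. Each has the same multisets of types as $H$.

**Lifting.** Take a clean $L_1$-fold lift by Lemma 3, with types inherited. It does not depend on the filling. Put $L=k!\,m!\,L_1$, and give each lifted node the weight $w(\tilde x)=(k-1)!\,m!\,r(\tilde x)$. By (L1) and (L2):

- The nodes over a point of $X$ have total weight $L$, and $\tilde x$ has degree $\Delta w(\tilde x)$.
- Each map of a filling yields $L$ blocks, and all these blocks together partition the edges.
- If $\tilde x$ lies over the point $a(u)$, it plays the role of $u$ in exactly $w(\tilde x)$ of the blocks of $a$.

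**Adding ties.** Add each point $x\in X$ as a new node, with the type of a fixed node of $H$. Join it to each $\tilde x$ over it by $qw(\tilde x)$ *ties*. A tie consists of two new copies of $H$ that share one new node. One copy contains $\tilde x$, the other contains $x$, and all their other nodes are new. Since $k\ge3$, the shared node can have the same role in both copies, different from the roles of $\tilde x$ and $x$. So the types are consistent. Call the resulting graph $\Omega$, and count the copies in ties as blocks.

The ties preserve (C1). Suppose that three nodes pairwise share cells and are not all lifted nodes. They then lie in one block of a tie, because $x$ and $\tilde x$ share no cell. Hence (C2) is preserved as well.

**Choosing $G$.** Let $\mathcal D$ consist of the blocks given by the filling and the blocks in ties. Obtain $G$ from $\Omega$ by adding an edge of a new type $*$ between every two nodes that lie in no common member of $\mathcal D$.

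By (C1), the members of $\mathcal D$ are induced, so they are instances. Conversely, an instance has no edge of type $*$, so its nodes pairwise share members of $\mathcal D$. It has a nonadjacent pair, which is a gap of some $F\in\mathcal D$. By (C2), it equals $F$. The instances are thus exactly $\mathcal D$, and $G^H=\Omega$.

**The estimates.** The *fiber* of $x$ consists of $x$, the nodes over it, and their ties. It has volume $L\Delta+4mqL=L\theta$. Let $\hat T$ be the union of the fibers of the points in $T$. This set cuts exactly $L$ instances for each map split by $T$, which proves (a).

For (b), call a lifted node *stray* if $S$ separates it from its point. Let $s$ be the total weight of the stray nodes, and let $t$ count the ties containing a cut instance. Then $qs\le t\le\operatorname{cut}^H(S)$.

A linkage of size $p$ gives $Lp$ blocks. At most $qs$ of them have a stray node in a chosen role, and all the others are cut. Adding the cut instances in ties gives $\operatorname{cut}^H(S)\ge Lp$.

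Also, $\operatorname{vol}(S\triangle\hat T)\le\Delta s+4mt\le(\theta/q)\operatorname{cut}^H(S)$. It follows that
$$(1-\psi/q)\min(\operatorname{vol}S,\operatorname{vol}\bar S)\le L\theta\|T\|.$$
For $\psi<q$ this forces $\|T\|>0$. Multiplying by $\psi/\theta$ gives $(1-\psi/q)Lp\le L\psi\|T\|$. ∎

### 3.3 Lower Bounds

Our first two lower bounds use the following *switch construction*. Let $\Gamma$ be a loopless multigraph on $X$ with maximum degree at most $d$. Write $\partial T$ for its edges leaving $T$. Form $B$ by replacing every edge with $2\kappa M$ parallel edges and adding $M(m-\kappa)$ loops at each end. This part of $B$ can be filled in two ways.

- **Thick.** Use $2M$ maps that send the two sides of a minimum cut of $H$ to the two endpoints, $M$ in each direction.
- **Thin.** Use $2\kappa$ such maps for a maximum cut, $\kappa$ in each direction. Add $M-\kappa$ constant maps at each endpoint.

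The loop counts agree because $\kappa(m-M)+(M-\kappa)m=M(m-\kappa)$.

Each edge adds $2Mm$ to the degree of each endpoint. Pad with loops, filled by constant maps, to make every degree $\Delta=2Mmd$. Apply Lemma 4 with $q=2Md$, so that $\theta=10Mmd$. Every choice of thin edges gives the same $G^H$. For every $T$, the nonconstant maps on the edges of $\partial T$ form a $T$-linkage.

**Theorem 3.** *With unlimited time, a matrix algorithm can guarantee $\phi^H(S)\le(M/\kappa)\,\mathrm{OPT}$. If $H$ is not complete, then for every $N\ge3$ there are $N$ graphs with the same $G^H$ and with $\mathrm{OPT}>0$ such that every randomized matrix algorithm, on at least one of them, returns*
$$\phi^H(S)\ge\frac N{N+1}\cdot\frac M\kappa\,\mathrm{OPT}$$
*with probability at least $1-2/N$.*

*Proof.* By Lemma 1, a cut of minimum conductance in $G^H$ attains the upper bound.

For the lower bound, apply the switch construction to a cycle on $2N$ points, with $d=2$ and $q=4M$. In the $i$th graph, only the opposite edges $i$ and $i+N$ are thin. Lemma 4(a) gives $\theta\,\mathrm{OPT}\le4\kappa/N$.

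Fix a cut $S$. If $\|T\|=0$, then $\psi\ge4M$ in all the graphs. Otherwise, choose two edges of $\partial T$. In at least $N-2$ of the graphs both are thick, giving a linkage of size $4M$. In those graphs, Lemma 4(b) shows that $\psi\ge4M$ or $4M-\psi\le\psi N$. In either case $\psi\ge4M/(N+1)$.

In particular, every cut has a crossing edge, so $G^H$ is connected and $\mathrm{OPT}>0$. The distribution of $S$ is the same for all $N$ graphs. Averaging over them completes the proof. ∎

For polynomial-time algorithms we need a result of Raghavendra, Steurer and Tulsiani. In a weighted graph, let $\mu(T)$ be the fraction of the volume in $T$. Let $\operatorname{bd}(T)$ be the weight leaving $T$ divided by the total volume. For standard Gaussians $Z_1,Z_2$ with correlation $1-\varepsilon/2$, put $J(\mu)=\Pr[Z_1\ge t>Z_2]$, where $\Pr[Z_1\ge t]=\mu$.

> **Fact** ([16, Theorem 3.5], with two parts and additive error $\varepsilon^2$). Under (SSE), no randomized polynomial-time algorithm distinguishes the following cases.
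>
> *Yes:* some $T$ has $\mu(T)=1/2$ and $\operatorname{bd}(T)\le\varepsilon/2+o(\varepsilon)$.
>
> *No:* every $T$ has $\operatorname{bd}(T)\ge J(\mu(T))-\varepsilon^2$.

Call a multigraph on $n$ points *planted* if it has a set $T^*$ with $\|T^*\|\ge n/3$ and $|\partial T^*|\le\varepsilon n$. Call a set $T$ with $0<|T|\le n/2$ *$K$-sparse* if one of the following holds:

- **(i)** $|\partial T|\le\sqrt\varepsilon\,|T|/30$.
- **(ii)** $|T|\le\varepsilon^{1/4}n$ and $|\partial T|\le K\sqrt\varepsilon\,|T|$.

**Lemma 5.** *Assume (SSE). There is an absolute constant $d$ such that, for every $K\ge1$ and all sufficiently small $\varepsilon$, no randomized polynomial-time algorithm finds a $K$-sparse set with probability at least $1/2$ in every planted multigraph of maximum degree at most $d$.*

*Proof.* Round the weights of a graph from the Fact to obtain an unweighted multigraph of polynomial size, changing $\mu$ and $\operatorname{bd}$ by at most $\varepsilon^2$.

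Next apply the usual degree reduction [14]. Replace each vertex by a cloud with one point for each incident edge-end. On each cloud put a graph of degree at most $d-1$ in which every set of at most half the points has at least as many outgoing edges as points. Call the result $\Gamma$, and let $n$ be its number of points.

Rounding a set $T$ by majority in each cloud moves at most $|\partial T|$ points and does not enlarge its boundary. The function $J$ is $1$-Lipschitz. So in the No case,
$$2|\partial T|/n\ge J(|T|/n)-3\varepsilon^2.$$

Write $Z_2=(1-\varepsilon/2)Z_1+sZ_3$, where $Z_3$ is an independent standard Gaussian and $s^2=\varepsilon-\varepsilon^2/4$. For $t\ge0$, the conditions $t\le Z_1<t+s$ and $Z_3\le-1$ imply $Z_2<t$. The Gaussian hazard rate on $[t,\infty)$ is at least $\max(t,0.79)$. Hence, for $\mu\le1/2$,
$$J(\mu)\ge0.158\,\mu\big(1-e^{-s\max(t,0.79)}\big).$$
Note that $t\to\infty$ as $\mu\to0$. For small $\varepsilon$, the No case therefore gives
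$$|\partial T|>\sqrt\varepsilon\,|T|/20\quad\text{if }\varepsilon n\le|T|\le n/2,\tag{1}$$
$$|\partial T|>K\sqrt\varepsilon\,|T|\quad\text{if }\varepsilon n\le|T|\le2\varepsilon^{1/4}n.\tag{2}$$

Suppose that the search algorithm exists. Its output can be checked, so repetition makes its failure probability exponentially small. Start with $Y=\varnothing$, and run it on $\Gamma-Y$ while $|Y|<\varepsilon n$. If it fails, answer No. If it finds a set of more than $\varepsilon^{1/4}n$ points, answer Yes. Otherwise add the set to $Y$. Answer Yes if $|Y|$ reaches $\varepsilon n$.

In the Yes case, every graph $\Gamma-Y$ considered is planted, so we answer Yes with high probability.

In the No case, a large set $T$ found this way satisfies (i) in $\Gamma-Y$. Its boundary in $\Gamma$ has size at most $\sqrt\varepsilon|T|/30+d\varepsilon n$, contradicting (1). If instead $|Y|$ reaches $\varepsilon n$, then $|Y|\le2\varepsilon^{1/4}n$. Summing over its pieces gives $|\partial Y|\le K\sqrt\varepsilon|Y|$, contradicting (2). We would thus distinguish the two cases. ∎

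**Theorem 4.** *Assume (SSE). There is an absolute $c>0$ such that, for every non-complete $H$, no randomized polynomial-time matrix algorithm guarantees $\phi^H(S)\le c\sqrt{\mathrm{OPT}/\kappa}$ with probability at least $1/2$.*

*Proof.* Take $c=1/(60\sqrt{120d})$ and suppose that such an algorithm exists. Given a planted $\Gamma$, apply the switch construction and run the algorithm on $\Omega$. This does not require knowing $T^*$.

The guarantee holds for the graph whose thin edges are exactly $\partial T^*$. There, Lemma 4(a) gives $\theta\,\mathrm{OPT}\le6\kappa\varepsilon$. Using $m\le2M$, with probability at least $1/2$ we have
$$\psi\le c\sqrt{6\theta\varepsilon}\le M\sqrt\varepsilon/60\le q/2.$$
After complementing $S$ if necessary, Lemma 4(b) gives $0<|T|\le n/2$ and
$$2M|\partial T\setminus\partial T^*|+2\kappa|\partial T\cap\partial T^*|\le M\sqrt\varepsilon\,|T|/30.$$

If $|T|\le\varepsilon^{1/4}n$, then (ii) holds with $K=M$. Otherwise $|\partial T|\le\sqrt\varepsilon|T|/60+\varepsilon n$, and (i) holds for small $\varepsilon$. This contradicts Lemma 5. ∎

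*Note.* This proof also covers algorithms that return polynomially many cuts and are judged by the best one, since sparsity can be checked. It therefore covers sweeps whose final choice is made by counting instances.

A deterministic algorithm faces a further obstacle. Its single output must be good for every filling, including fillings chosen with that output in mind.

**Theorem 5.** *Assume (SSE). There is an absolute $c>0$ such that, for every non-complete $H$, no deterministic polynomial-time matrix algorithm guarantees $\phi^H(S)\le c\sqrt{\ell\,\mathrm{OPT}}$.*

*Proof.* Take $c=1/(800\sqrt{162d})$ and suppose that such an algorithm exists. Let $g$ attain $\ell$, with values $0,\dots,D$, which we call levels. If $b$ edges join different levels, then $\ell=D^2/b$. Put $h=\lceil D/2\rceil$ and $U=2Mm$.

Given a planted $\Gamma$, replace every edge by a bundle of $Uhb$ parallel edges. Add loops to make every degree $\Delta=11dUhm$. Each point then has at least $5dUhm$ loops. Apply Lemma 4 with $q=4dUh$, so that $\theta=27dUhm$. Let $S$ be the output on $\Omega$, and let $T=S\cap X$. By complementing, assume that $|T|\le n/2$.

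**Fillings from paths.** A *routing* is a multiset of simple paths in $\Gamma-\partial T^*$, each with between $1$ and $h$ edges. Each edge may be used at most $h$ times, and each point may be an end of at most $4d$ paths.

For each path $x_0,\dots,x_j$ of a routing and each shift $s\in\{0,\dots,h-1\}$, take $U$ copies of the map
$$u\longmapsto x_{\min(\max(g(u)-s,\,0),\,j)}.$$
Its image contains both ends of the path, because $s+j\le2h-1\le D$.

Different shifts put different levels at a given interior point, and different pairs of levels on a given edge. Altogether, one path therefore uses at most $Ub$ edges from each bundle along it. It uses at most $Um$ loops at each interior point and at most $Uhm$ loops at each end. So no bundle is overused. A point is interior to at most $dh/2$ paths, so at most $4.5dUhm$ of its loops are used.

The unused part of a bundle has size $Uj'$ for an integer $j'\le hb$. Fill it with $mj'$ pairs of maximum-cut maps, one of each pair in each direction. This takes $mj'(m-M)\le Uhm/2$ loops at each endpoint. The total at any point is now at most $5dUhm$. All loop counts are multiples of $m$, so constant maps fill the remaining loops. Every routing thus extends to a filling.

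**Consequences of the guarantee.** In each of these fillings, $T^*$ splits exactly $Uhb/M$ maps per edge of $\partial T^*$. Lemma 4(a) gives $\theta\,\mathrm{OPT}\le3\varepsilon Uhb/M$. The same cut $S$ must satisfy the guarantee in all the corresponding graphs, so in each of them
$$\psi\le c\sqrt{\ell\,\theta\cdot3\varepsilon Uhb/M}\le2cUh^2\sqrt{162d\varepsilon}=Uh^2\sqrt\varepsilon/400.$$
For small $\varepsilon$ this is at most $q/2$. By Lemma 4(b), $T$ is nonempty and every $T$-linkage has size at most $Uh^2\sqrt\varepsilon|T|/200$.

For the empty routing, one map from each edge of $\partial T$ gives a linkage. Hence $|\partial T|\le K\sqrt\varepsilon|T|$ with $K=Uh^2$. If $|T|\le\varepsilon^{1/4}n$, then $T$ is $K$-sparse. Assume from now on that $|T|>\varepsilon^{1/4}n$.

A routing of $P$ paths from $T$ to $X\setminus T$ gives a linkage of size $UhP$. Therefore
$$P\le h\sqrt\varepsilon\,|T|/200.\tag{3}$$

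**Extracting a sparse cut.** Drop the limit on path length. By the max-flow min-cut theorem, the largest number of paths from $T$ to $X\setminus T$ obeying the other limits is
$$P^*=\min_{T'\subseteq X}\big(h|\partial T'\setminus\partial T^*|+4d\,|T\triangle T'|\big).$$
Choose $P^*$ such paths with least total length. Every interior point of a path is an end of $4d$ paths, since otherwise that path could start or stop there. There are at most $P^*/(2d)$ such points. The edges at these points are used at most $hP^*/2$ times in total.

A path longer than $h$ uses only those edges. So at least half the paths have length at most $h$, and they form a routing. By (3), $P^*\le h\sqrt\varepsilon|T|/100$.

One minimum-cut computation, which does not need $T^*$, finds the set $T'$ minimizing $h|\partial T'|+4d|T\triangle T'|$. For small $\varepsilon$,
$$h|\partial T'|+4d\,|T\triangle T'|\le P^*+h\varepsilon n\le h\sqrt\varepsilon\,|T|/60.$$
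It follows, again for small $\varepsilon$, that $|T\triangle T'|\le|T|/2$. Both sides of $T'$ then have at least $|T|/2$ points, and the smaller side satisfies (i). We have found a $K$-sparse set in every case, contradicting Lemma 5. ∎

**Corollary 1.** *Assume (SSE), and let $H$ be a tree with at least three nodes. The best coefficient of $\sqrt{\mathrm{OPT}}$ for polynomial-time matrix algorithms is $\Theta(\sqrt{\operatorname{diam}H})$ without randomness and $\Theta(1)$ with it.*

*Proof.* In a tree, $\kappa=1$ and effective resistance equals distance. Fix a longest path, and map each node to the index of the nearest node on that path. This shows that $\ell\ge\operatorname{diam}H=R$. Now apply Theorems 1, 2, 4 and 5, using Markov's inequality to compare Theorems 1 and 4. ∎

**Corollary 2.** *Let $H$ be untyped. Suppose that its nodes can be ordered so that the first two are nonadjacent and each later node forms an independent triple with two earlier ones. Then the lower bounds of Theorems 3–5, under their stated assumptions, hold for homogeneous $G$. This includes every path with at least six nodes.*

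*Proof.* In Lemma 4, give the added edges the ordinary type. Every nonadjacent pair of $G$ is a gap of a member of $\mathcal D$. The first two nodes of an instance thus form a gap of some $F\in\mathcal D$. By (C2) and induction, each later node also lies in $F$. The instances are therefore unchanged. For the path $1,2,\dots,k$, use the order $1,3,5,6,4,2,7,8,\dots,k$. ∎

## 4 Examples

The experiments in [6] use graphlets with three and four nodes. Table 2 gives the exact ratio for the six non-complete shapes. In general, $M/\kappa=m$ exactly when $H$ is bipartite and has a bridge.

**Table 2.** The factor of [6] and the optimal ratio for matrix algorithms.

| | 3-path | 4-path | 4-star | 4-cycle | Tailed triangle | Chordal 4-cycle |
|---|---|---|---|---|---|---|
| $m$ | 2 | 3 | 3 | 4 | 4 | 5 |
| $M/\kappa$ | 2 | 3 | 3 | 2 | 3 | 2 |

Table 3 considers growing graphlets, for all of which [6] gives the coefficient $2\sqrt m$. For a cycle, distance from a fixed node shows that $\ell\ge\lfloor m/2\rfloor/2$, while $R\le m/4$.

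**Table 3.** The best coefficient of $\sqrt{\mathrm{OPT}}$ for polynomial-time matrix algorithms, under (SSE), for $m\ge4$.

| | Star | Complete binary tree | Path | Cycle |
|---|---|---|---|---|
| Deterministic | $\Theta(1)$ | $\Theta(\sqrt{\log m})$ | $\Theta(\sqrt m)$ | $\Theta(\sqrt m)$ |
| Randomized | $\Theta(1)$ | $\Theta(1)$ | $\Theta(1)$ | $\Theta(1)$ |

A star and a path with equally many edges also have equally many nodes. Neither count, therefore, determines the deterministic coefficient.

## 5 Related Work

***Clustering through weighted graphs.*** Benson et al. [3] and Tsourakakis et al. [17] introduced motif conductance and its reduction to weighted graphs. The closest work is [6], whose matrix and objective we use. Lemma 1, and hence the upper bound in Theorem 3, is a direct refinement of its cut comparison. Li and Milenkovic [11] study the distortion of graph projections of hypergraphs. Kamal and Bagchi [10] give Cheeger inequalities and tightness examples for a weighted clique expansion. These results compare hypergraph cuts with particular cuts or eigenvalues of a projection, whereas our lower bounds allow arbitrary processing of $G^H$. Bresler et al. [5] study a different form of information loss, namely when a random hypergraph can be recovered from its projection.

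***Clustering with the instances.*** Louis and Makarychev [12] and Chan et al. [7] give semidefinite algorithms for hypergraph expansion, and [7] also proves hardness from small-set expansion. These algorithms read the hyperedges, and we do not claim to improve them. The two-term rounding estimate in Theorem 1 has the same form as one in [12]. Here the instances are unknown, so both the relaxation and the choice of threshold must work without them. Lemma 2 combines the classical spanning-tree bound for highly connected graphs with Gaussian comparison.

***Tools for the lower bounds.*** Removing accidental cliques by finite covers is an idea of Hodkinson and Otto [9], and Otto [13] builds hypergraph covers from groups. Lemma 3 is a version suited to preserving many edge partitions at once. The computational hardness comes from [16]. The last step of Theorem 5 is a flow-based cut improvement in the manner of Andersen and Lang [1].

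## 6 Conclusion

For every non-complete graphlet, passing to the typed-graphlet adjacency matrix costs exactly a factor $M/\kappa$ in the worst case. Under (SSE), the best randomized polynomial-time guarantee from this matrix is $\Theta(\sqrt{\mathrm{OPT}/\kappa})$ for such graphlets. Under the same assumption, the factor $\sqrt m$ of Carranza et al. is necessary for deterministic polynomial-time matrix algorithms on long paths and cycles. For general non-complete graphlets, we have only placed the deterministic coefficient between constant multiples of $\sqrt\ell$ and $\sqrt R$. Closing this gap remains open.
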